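\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wf}{\widehat f}
\newcommand{\wg}{\widehat g}
\newcommand{\wb}{\widehat\beta}

\begin{document}

\begin{center}
{\Large\sc The minimax rate of linear regression under the mean absolute percentage error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.} We determine how many observations are needed to learn a linear model under the Mean Absolute Percentage Error (MAPE). The noise is multiplicative, with bounded moments of orders $2$ and $-2$, and the law of the $d$ explanatory variables is arbitrary. Let $\kappa\in[2,\infty]$ bound the ratio between the largest and the smallest magnitude of the signal. For an excess risk $\epsilon$, the sample size that is necessary and sufficient is, up to constant factors,
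\[
\frac d{\epsilon^2}+\frac{d\,\min(d,\log\kappa)}{\epsilon}.
\]
Earlier guarantees require a lower bound on the target and grow like $\kappa^2$. In this model that hypothesis can be removed, and the exact price is a term quadratic in the dimension, although the VC-dimension is linear. The rate is attained in polynomial time by clipping the empirical risk minimizer at a learned level that depends on the input. The lower bound rests on the Frankl--R\"odl theorem.
\smallskip

{\bf Keywords.} MAPE, minimax rate, multiplicative noise, consistency
\bigskip

{\bf R\'esum\'e.} Nous d\'eterminons la vitesse minimax de la r\'egression lin\'eaire \`a bruit multiplicatif pour la MAPE, quelle que soit la loi des variables explicatives. Aucune minoration de la cible n'est n\'ecessaire, mais s'en passer exige un nombre d'observations quadratique en la dimension.

\section{Introduction}

Let $(X,Y)$ be a random pair in $\R^d\times\R$ with $Y\neq0$. Write $\mu$ for the law of $X$ and $D_n=(X_i,Y_i)_{i\le n}$ for $n$ independent copies of the pair. The MAPE of a model $g:\R^d\to\R$ and its empirical version are
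\[
L(g)=\E\,\frac{|g(X)-Y|}{|Y|},\qquad
\widehat L_n(g)=\frac1n\sum_{i=1}^n\frac{|g(X_i)-Y_i|}{|Y_i|}.
\]
We denote by $L^*$ the infimum of $L$ over all measurable models. The null model has risk $1$.

De Myttenaere, Le Grand and Rossi \cite{note} showed that empirical risk minimization (ERM) is consistent for this criterion when $|Y|\ge\lambda>0$. Consider models bounded by $B$ whose loss class has VC-dimension $V$, and put $\kappa=B/\lambda$. Their bound reaches accuracy $\epsilon$ with about $V\kappa^2\log(\kappa/\epsilon)/\epsilon^2$ observations. They also noticed that $V$ is no larger than for the Mean Absolute Error (MAE). The extended version \cite{journal} asks whether the lower bound on $|Y|$ can be dispensed with.

We answer this question for the linear model, and we find the exact cost of small targets. Fix $K>1$. For $\kappa\in[2,\infty]$, let $\mathcal P(d,\kappa)$ be the set of laws such that, almost surely:
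\begin{itemize}
\item[(H1)] $\E(Y|X)=f(X)\neq0$ for some $f(x)=\theta^Tx$, and the ratio $\xi=Y/f(X)$ satisfies $\E(\xi^2|X)\le K$ and $\E(\xi^{-2}|X)\le K$;
\item[(H2)] some linear model $g^*$ has risk $L^*$;
\item[(H3)] if $\kappa<\infty$, then $\lambda\le|f(X)|\le\kappa\lambda$ for some unknown $\lambda>0$.
\end{itemize}
The basic example is $Y=(\theta^TX)\,\xi$, with $\xi$ of unknown law and independent of $X$. Then (H2) is automatic, because a multiple of $f$ is optimal. Under (H1), bounds $\lambda\le|Y|\le B$ imply (H3) with $\kappa=\sqrt K B/\lambda$. For $\kappa=\infty$ the target may change sign and $\E|Y|^{-1}$ may be infinite. We make no moment or regularity assumption on $X$, so any fixed family of $d$ features is covered.

We prove that the optimal excess risk on $\mathcal P(d,\kappa)$ has order
\begin{equation}\label{eq:rate}
\epsilon_n(d,\kappa)=\min\left\{1,\ \sqrt{\frac dn}+\frac{d\,\min(d,\log\kappa)}n\right\}.
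\end{equation}
The practical task is to compute a model that achieves this rate (Section \ref{sec:practical}). The theoretical task is to analyze it and to show that no method does better (Section \ref{sec:theory}). Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

\section{Practical solution}\label{sec:practical}

As explained in \cite{note}, a median regression with weights $1/|Y_i|$ computes
\[
\wb\in\arg\min_{\beta\in\R^d}\ \sum_{i=1}^n\frac{|\beta^TX_i-Y_i|}{|Y_i|}.
\]
This estimator breaks down when the target can approach zero. Take $X=(1,U)$ with $U$ uniform on $(0,1)$, and $Y=U\xi$ with $\xi$ independent of $U$ and continuously distributed. A basic solution of the linear program interpolates two observations, so its intercept is almost surely nonzero. Its MAPE is then infinite, for every $n\ge2$.

We keep $\wb$ and clip its predictions. Let $T_a$ be the projection of $\R$ onto $[-a,a]$ and let $M=2\sqrt K$. Our model is
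\begin{equation}\label{eq:model}
\wg_n(x)=T_{2Mh(x)}\big(\wb^Tx\big),
\end{equation}
where $h$ is a lower confidence bound for $|f|$, built from weighted least squares fits.

A \emph{scale function} is a measurable map $H:\R^d\to(0,\infty]$. Given $H$ and a block of $m$ observations, put $V_i=X_i/H(X_i)$ and $\Sigma=\sum_{i=1}^mV_iV_i^T$, with $1/\infty=0$. Write $\Sigma^+$ for the pseudo-inverse. The \emph{fit of the block with scale $H$} is the pair $(\wf,r)$ given by
\[
w_i(x)=\frac{x^T\Sigma^+V_i}{H(X_i)},\qquad
\wf(x)=\sum_{i=1}^mw_i(x)Y_i,\qquad
r(x)=A\Big(\sum_{i=1}^mw_i(x)^2Y_i^2\Big)^{1/2},
\]
where $A=10^4K^2$, except that $r(x)=\infty$ when $x\notin\im\Sigma$.

If $\epsilon_n(d,\kappa)=1$ we return the null model. Otherwise $n>d$, and we let $k$ be the smallest odd integer such that
\begin{equation}\label{eq:k}
k\ge C_0\big(\min(d,\log\kappa)+\log(n/d)\big),
\end{equation}
where $C_0$ is a large enough constant depending on $K$. We form $5k+1$ disjoint blocks of size $m=\lfloor n/(5k+1)\rfloor$, again returning the null model if $m=0$. With $\gamma=10\sqrt K$, the function $h$ is obtained in three steps.

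\begin{enumerate}
\item \emph{Initial scale}, from the first block. If $\log\kappa\le d$, let $H_0$ be the constant $\gamma\kappa|Y_1|$. If $\log\kappa>d$, let $\Gamma=\sum_{i=1}^mX_iX_i^T/Y_i^2$. Then set $H_0(x)=\gamma(m\,x^T\Gamma^+x)^{1/2}$ on $\im\Gamma\setminus\{0\}$ and $H_0=\infty$ elsewhere.

\item \emph{Refinement.} For $t=0,\dots,2k-1$, fit two new blocks with scale $H_t$. Set $H_{t+1}(x)=H_t(x)/2$ if both fits satisfy
\begin{equation}\label{eq:test}
|\wf(x)|+r(x)\le H_t(x)/4,
\end{equation}
and $H_{t+1}(x)=2H_t(x)$ otherwise.

\item \emph{Lower bound.} For $t=k,\dots,2k-1$, fit one more new block with scale $H_t$, and let $h_t=(|\wf|-r)_+$ for that fit. Finally,
\[
h=\min\big\{H_0,\ \operatorname{median}(h_k,\dots,h_{2k-1})\big\}.
\]
\end{enumerate}

The method requires one linear program and $5k$ least squares fits. Evaluating $H_t$ at a point only requires evaluating the earlier fits there. The method uses $K$ and $\kappa$, and the choice $\kappa=\infty$ is always allowed. We have not optimized the numerical constants.

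\section{Theoretical considerations}\label{sec:theory}

A learning rule is any measurable, possibly randomized, map from $D_n$ to a model. Our main result is the following.

\begin{theorem}\label{th:main}
There are $c,C>0$, depending only on $K$, such that the following holds for all $n,d\ge1$ and $\kappa\in[2,\infty]$.
\begin{enumerate}
\item[(i)] For every law in $\mathcal P(d,\kappa)$, the model of Section \ref{sec:practical} satisfies
\[
\PP\big\{L(\wg_n)-L^*\le C\epsilon_n(d,\kappa)\big\}\ge9/10.
\]
\item[(ii)] For every learning rule $g_n$ there is a law in $\mathcal P(d,\kappa)$ for which
\[
\PP\big\{L(g_n)-L^*\ge c\,\epsilon_n(d,\kappa)\big\}\ge1/4.
\]
It can be chosen with $X\in\{0,1\}^d$, with $Y$ positive, and with $\sup Y/\inf Y\le\kappa$.
\end{enumerate}
\end{theorem}

In particular, a fixed small excess MAPE requires of order $d\log\kappa$ observations when $\kappa\le e^d$, and of order $d^2$ beyond. For the MAE with a bounded target, order $d$ suffices.

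We know of no earlier minimax result of this kind. The bounds of \cite{note,journal} apply to general classes without (H1) or (H2), but they are void for $\kappa=\infty$. Relative error estimation in multiplicative models is studied asymptotically, in fixed dimension, in \cite{chen}. The recent survey \cite{helgerth} leaves learning rates aside. The closest finite sample work is that of Baby, Das, Nagaraj and Netrapalli \cite{baby}, who treat multiplicative noise by least squares reweighted on successive blocks. They assume a Gaussian design and bound the Euclidean error on $\theta$, which does not control the MAPE. For the square loss, bounds valid for every design appear in \cite{forster,mourtada}, and they are linear in $d$.

Several of our tools are borrowed. The exchangeability argument on leverages comes from \cite{forster,mourtada}, and $r$ is a variant of White's standard error \cite{white}. Predicting only where a confidence interval is narrow is the principle of \cite{strehl}. The halving and doubling in step 2 resembles noisy binary search \cite{feige}. Uniform control of a median through a VC argument is used in \cite{depersin}.

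The proof has three stages. We first show that $h$ is seldom much smaller than $|f|$ and almost never larger (Sections \ref{sec:lev} to \ref{sec:signs}). We then show that ERM, clipped at such a level, pays only the usual VC term (Section \ref{sec:vc}). Finally we construct the hard laws (Section \ref{sec:fr}). Below, $(X,Y)$ is always independent of the sample.

\subsection{Leverages}\label{sec:lev}

\begin{lemma}\label{lem:lev}
Let $V_0,\dots,V_m$ be i.i.d.\ in $\R^d$. Put $\Sigma=\sum_{i=1}^mV_iV_i^T$ and $\Pi_{ij}=V_i^T(\Sigma+V_0V_0^T)^+V_j$ for $0\le i,j\le m$. Then $\Pi$ is an orthogonal projection of rank at most $d$, and $\E\Pi_{00}\le d/m$. If $\Pi_{00}<1$, then $V_0\in\im\Sigma$ and
\[
V_0^T\Sigma^+V_i=\frac{\Pi_{0i}}{1-\Pi_{00}},\qquad 1\le i\le m.
\]
\end{lemma}

\begin{proof}
The matrix $\Pi$ projects onto the column space of the matrix with rows $V_i^T$. Its trace is at most $d$, and its diagonal entries have the same law. The vector $y=(\Sigma+V_0V_0^T)^+V_0$ satisfies $\Sigma y=(1-\Pi_{00})V_0$. Multiplying on the left by $V_i^T\Sigma^+$ gives the formula.
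\end{proof}

For a scale function $H$, put $\rho=|f|/H$ and
\[
\Psi(H)=\E\big(\rho(X)^2\,\I_{\rho(X)>1}\big).
\]
This quantity measures how far $H$ is from dominating $|f|$. Let $\alpha=2K/A=1/(5000K)$. The next lemma says that the interval $\wf\pm r$ is valid whatever the scale, and that it is short when $\Psi(H)$ is small.

\begin{lemma}\label{lem:fit}
Let $(\wf,r)$ be the fit of a block with a fixed scale $H$. For every $x\in\R^d$,
\begin{equation}\label{eq:cover}
\PP\{|\wf(x)-f(x)|>r(x)\}\le\alpha.
\end{equation}
Moreover, for $0<\eta\le1$,
\begin{align}
\PP\{|\wf(X)-f(X)|>\eta H(X)\}&\le6K\eta^{-2}\,(d/m+\Psi(H)),\label{eq:err}\\
\PP\{|\wf(X)-f(X)|+r(X)>\eta H(X)\}&\le24KA^2\eta^{-2}\,(d/m+\Psi(H)).\label{eq:width}
\end{align}
\end{lemma}

\begin{proof}
Condition on $X_1,\dots,X_m$. For $x\notin\im\Sigma$ and for $x=0$, inequality \eqref{eq:cover} is trivial. For any other $x$ we have $\sum_iw_i(x)X_i=x$. Hence $\wf(x)$ has mean $f(x)$, and $\sigma(x)^2=\sum_iw_i(x)^2f(X_i)^2$ is positive. By (H1),
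\begin{equation}\label{eq:mom}
\E(\wf(x)-f(x))^2\le K\sigma(x)^2,\qquad \E\,r(x)^2\le A^2K\sigma(x)^2.
\end{equation}
The numbers $a_i=w_i(x)^2f(X_i)^2/\sigma(x)^2$ sum to one, so Jensen's inequality gives
\[
\E\,\frac{A^2\sigma(x)^2}{r(x)^2}=\E\,\frac1{\sum_ia_i\xi_i^2}\le\E\sum_ia_i\xi_i^{-2}\le K.
\]
Each of the events $\{|\wf(x)-f(x)|>\sqrt A\sigma(x)\}$ and $\{r(x)<\sqrt A\sigma(x)\}$ therefore has probability at most $K/A$. This proves \eqref{eq:cover}.

Now remove the conditioning and set $\sigma=\infty$ outside $\im\Sigma$. By \eqref{eq:mom} and the conditional Markov inequality, \eqref{eq:err} and \eqref{eq:width} both follow from
\begin{equation}\label{eq:sigma}
\E\Big(\I_{H(X)<\infty}\min\Big\{1,\frac{\sigma(X)^2}{H(X)^2}\Big\}\Big)\le6\,(d/m+\Psi(H)).
\end{equation}
Put $X_0=X$, $V_0=X/H(X)$ and $b_i=\rho(X_i)$. If $H(X)<\infty$ and $\Pi_{00}\le1/2$, Lemma \ref{lem:lev} gives
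\[
\frac{\sigma(X)^2}{H(X)^2}=\sum_{i=1}^m(V_0^T\Sigma^+V_i)^2b_i^2\le4\sum_{i=0}^m\Pi_{0i}^2b_i^2.
\]
The variable in \eqref{eq:sigma} is thus at most $2\Pi_{00}+4\sum_{i=0}^m\Pi_{0i}^2b_i^2$. By exchangeability, and because $\sum_j\Pi_{ji}^2=\Pi_{ii}\le1$,
\[
\E\sum_{i=0}^m\Pi_{0i}^2b_i^2=\frac1{m+1}\,\E\sum_{i=0}^m\Pi_{ii}b_i^2\le\frac d{m+1}+\Psi(H).
\]
In the last step we separated the indices with $b_i\le1$ from the others. This proves \eqref{eq:sigma}.
\end{proof}

\subsection{Scale functions}

Write $\rho_t=|f|/H_t$. The initial scale dominates $|f|$, though possibly by a very large factor.

\begin{lemma}\label{lem:init}
There is an event $\Omega_0$ of probability at least $0.98$, determined by the first block, on which $\rho_0\le1$ $\mu$-almost everywhere. It satisfies
\[
\PP\big(\Omega_0\cap\{\rho_0(X)<2^{-k/2}\}\big)\le Cd/m.
\]
If $\log\kappa\le d$, then on $\Omega_0$ we also have $\rho_0\ge(\gamma\kappa)^{-2}$ $\mu$-almost everywhere.
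\end{lemma}

\begin{proof}
If $\log\kappa\le d$, let $\Omega_0=\{1/\gamma\le|\xi_1|\le\gamma\}$. Its probability is at least $1-2K/\gamma^2=0.98$. On this event (H3) gives $(\gamma\kappa)^{-2}\le\rho_0\le1$. By \eqref{eq:k}, $2^{-k/2}\le(\gamma\kappa)^{-2}$.

If $\log\kappa>d$, let $\Omega_0=\{\sum_{i\le m}\xi_i^{-2}\le\gamma^2m\}$, which has probability at least $0.99$. Since $\theta^T\Gamma\theta=\sum_i\xi_i^{-2}$, on this event every $x\in\im\Gamma$ satisfies
\[
f(x)^2\le(\theta^T\Gamma\theta)(x^T\Gamma^+x)\le H_0(x)^2.
\]
Apply Lemma \ref{lem:lev} with $V_i=X_i/Y_i$ and $V_0=X/Y$. Outside an event of probability $2d/m$ we have $\Pi_{00}\le1/2$. Then $V_0\in\im\Gamma$ and
\[
V_0^T\Gamma^+V_0=\sum_{i=1}^m(V_0^T\Gamma^+V_i)^2=\frac{\Pi_{00}}{1-\Pi_{00}}\le1,
\]
so that $H_0(X)\le\gamma\sqrt m\,|Y|$. Moreover $|Y|\le\sqrt m\,|f(X)|$ outside an event of probability $K/m$. When both hold, $\rho_0(X)\ge1/(\gamma m)$. This is at least $2^{-k/2}$ by \eqref{eq:k}, because $\log m\le d+\log(n/d)$.
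\end{proof}

\begin{lemma}\label{lem:eff}
We have $\E\big(\I_{\Omega_0}\,\mu\{h<|f|/2\}\big)\le Cd/m$.
\end{lemma}

\begin{proof}
We work conditionally on a first block in $\Omega_0$.

\emph{The scales stay above $|f|$.} Condition on $H_t$, and let $p(x)$ be the probability that one new block satisfies \eqref{eq:test} at $x$. If $\rho_t(x)>1/2$, then \eqref{eq:test} forces $|\wf(x)-f(x)|>r(x)+H_t(x)/4$. At such points $p(x)\le\alpha$ by \eqref{eq:cover}. By \eqref{eq:err},
\[
\E\big(p(X)\I_{\rho_t(X)>1/2}\big)\le96K\,(d/m+\Psi(H_t)).
\]
The ratio $\rho_t(x)$ is doubled with probability $p(x)^2$ and halved otherwise. We bound $p^2$ by $\alpha^2$ where $\rho_t>1$, and by $\alpha p$ where $1/2<\rho_t\le1$. This gives
\begin{align*}
\E\big(\Psi(H_{t+1})\mid H_t\big)
&\le\Big(\frac14+4\alpha^2\Big)\Psi(H_t)+384K\alpha\Big(\frac dm+\Psi(H_t)\Big)\\
&\le\frac12\Psi(H_t)+\frac d{8m}.
\end{align*}
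The factor $\alpha$, which makes the recursion contract, is the reason for using two blocks. Since $\Psi(H_0)=0$, we get
\begin{equation}\label{eq:psi}
\E\Psi(H_t)\le d/m\qquad\text{for all }t.
\end{equation}

\emph{The scales come down to $|f|$.} Let $E_t$ be the event that $0<\rho_t(X)\le1/8$ and $H_{t+1}(X)=2H_t(X)$. On $E_t$, one of the two fits satisfies $|\wf(X)-f(X)|+r(X)>H_t(X)/8$. By \eqref{eq:width} and \eqref{eq:psi}, the count $N=\sum_{t<2k}\I_{E_t}$ satisfies $\E N\le Ckd/m$.

Let $\Omega_1=\{\rho_0(X)\ge2^{-k/2}\}$. On this event $S_t=-\log_2\rho_t(X)$ is a walk with steps $\pm1$, and $S_0\le k/2$. When $S_t\ge3$ the walk steps down unless $E_t$ occurs. We claim that, on $\Omega_1$,
\begin{equation}\label{eq:count}
\#\{t:\ k\le t<2k,\ S_t\ge5\}\le4N.
\end{equation}
Suppose first that $S_s\ge3$ for all $s\le k$. Then $3\le S_k\le k/2-k+2N$, so $4N\ge k$ and the claim holds. Otherwise choose $s\le k$ with $S_s<3$. The variables $G_t=(S_t-4)_+$ satisfy $G_s=0$ and
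\[
G_{t+1}-G_t\le2\,\I_{E_t}-\I_{S_t\ge5}.
\]
Summing from $s$ to $2k-1$ proves the claim in this case as well.

\emph{The median.} If $S_t<5$ and $h_t(X)<|f(X)|/2$, then the fit that defines $h_t$ satisfies
\[
|\wf(X)-f(X)|+r(X)>|f(X)|/2>H_t(X)/64.
\]
By \eqref{eq:width} and \eqref{eq:psi}, this has probability at most $Cd/m$. Together with \eqref{eq:count},
\[
\E\Big(\I_{\Omega_1}\sum_{t=k}^{2k-1}\I_{h_t(X)<|f(X)|/2}\Big)\le Ckd/m.
\]
Since $H_0(X)\ge|f(X)|$, the inequality $h(X)<|f(X)|/2$ requires this sum to be at least $k/2$. Markov's inequality gives $\PP(\Omega_1\cap\{h(X)<|f(X)|/2\})\le Cd/m$. It remains to integrate over the first block and to bound the contribution of the complement of $\Omega_1$ by Lemma \ref{lem:init}.
\end{proof}

\subsection{Sign patterns}\label{sec:signs}

We now bound the probability that $h$ exceeds $|f|$. We use Warren's bound in the form of \cite[Corollary 2.1]{goldberg}: $N\ge d$ polynomials of degree at most $2$ in $d$ real variables realize at most $(16eN/d)^d$ sign vectors in $\{-,0,+\}^N$. The second part of the next lemma explains why the dependence on $\kappa$ stops at $\log\kappa=d$.

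\begin{lemma}\label{lem:safe}
For every $x$, $\PP\{h(x)>|f(x)|\}\le e^{-k}$. If $\log\kappa>d$, then with probability at least $0.98$ the inequality $h\le|f|$ holds on all of $\R^d$.
\end{lemma}

\begin{proof}
Condition on the blocks of steps 1 and 2. The $k$ random functions $F_t(x)=\I_{h_t(x)>|f(x)|}$ are then independent, and $\E F_t(x)\le\alpha$ by \eqref{eq:cover}. If $h(x)>|f(x)|$ then $\sum_tF_t(x)\ge k/2$. This has probability at most $2^k\alpha^{k/2}\le e^{-k}$.

For the second statement, let $(F'_t)$ be an independent copy of $(F_t)$. For each $x$, Markov's inequality gives $\sum_tF'_t(x)\le k/4$ with probability at least $1/2$. Exchanging $F_t$ and $F'_t$ does not change the joint law. Hence, with independent uniform signs $s_t$,
\begin{equation}\label{eq:symm}
\PP\Big\{\exists x:\sum_tF_t(x)\ge\frac k2\Big\}
\le2\,\PP\Big\{\exists x:\sum_ts_t\big(F_t(x)-F'_t(x)\big)\ge\frac k4\Big\}.
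\end{equation}
For each fit, $\wf$ is a linear form, and $r^2$ agrees on $\im\Sigma$ with a quadratic form $Q$. We have $F_t(x)=1$ exactly when $x\in\im\Sigma$ and $|\wf(x)|-|f(x)|>Q(x)^{1/2}$. This condition is determined by the signs of seven polynomials of degree at most $2$:
\[
\|x-\Sigma\Sigma^+x\|^2,\quad f(x),\quad\wf(x),\quad\wf(x)\pm f(x),\quad(\wf(x)\pm f(x))^2-Q(x).
\]
In particular the events in \eqref{eq:symm} are measurable, being semialgebraic in the coefficients. As $x$ varies, the vector $(F_t(x),F'_t(x))_t$ takes at most $(224ek/d)^d$ values. By Hoeffding's inequality and a union bound, \eqref{eq:symm} is at most $2(224ek/d)^de^{-k/32}$. This is below $0.02$ because $k\ge C_0d$.
\end{proof}

\subsection{VC-dimension}\label{sec:vc}

We use the following maximal inequality \cite[Theorems 2.6.7 and 2.14.1]{vdv}. Let $\Phi$ be a pointwise measurable class whose subgraphs have VC-dimension at most $V\ge1$, with envelope $F$. Then
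\begin{equation}\label{eq:vdv}
\E\sup_{\phi\in\Phi}|P_n\phi-P\phi|\le C\,(PF^2)^{1/2}\sqrt{V/n},
\end{equation}
where $P$ is the law of an observation and $P_n$ is the empirical measure. The losses of linear models have no finite envelope, so we compare them with truncated losses.

\begin{lemma}\label{lem:erm}
There is a random variable $W\ge0$ with $\E W\le C\sqrt{d/n}$ such that the model \eqref{eq:model} satisfies
\[
L(\wg_n)-L^*\le W+C\,\mu\{h<|f|/2\}+C\int_{\{h>|f|\}}\frac h{|f|}\,d\mu.
\]
This holds for any function $h\ge0$, however it depends on the sample.
\end{lemma}

\begin{proof}
Let $J_x(t)=\E(|1-t/\xi|\mid X=x)$, so that $L(g)=\int J_x(g(x)/f(x))\,d\mu(x)$. The number $a=\E(|\xi|^{-1}\mid X=x)$ lies between $K^{-1/2}$ and $K^{1/2}$. Thus $Ma\ge2$, and
\begin{equation}\label{eq:J}
|t|a-1\le J_x(t)\le|t|a+1.
\end{equation}
It follows that $J_x(t)>1=J_x(0)$ for $|t|>M$. This has two consequences. First, the convex function $J_x$ is nondecreasing on $[M,\infty)$ and nonincreasing on $(-\infty,-M]$. Second, $|g^*|\le M|f|$ $\mu$-almost everywhere, since otherwise predicting zero on the exceptional set would improve on $g^*$.

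Let $\widetilde g(x)=T_{2M|f(x)|}(\wb^Tx)$. Where $|f|/2\le h\le|f|$, the monotonicity of $J_x$ shows that the conditional risk of $\wg_n$ is at most that of $\widetilde g$. Elsewhere it is at most $1+2M\sqrt K\,h/|f|$, by \eqref{eq:J}. It therefore suffices to prove $L(\widetilde g)-L^*\le W$.

Define
\[
\phi_\beta(x,y)=\min\Big\{\frac{|\beta^Tx-y|}{|y|},\ 1+3M\frac{|f(x)|}{|y|}\Big\}.
\]
We claim that, with $t=\beta^Tx/f(x)$,
\begin{equation}\label{eq:minor}
\E(\phi_\beta(X,Y)\mid X=x)\ge J_x(T_{2M}t).
\end{equation}
If $|t|\le3M$ the truncation is inactive. The left side is then $J_x(t)$, and monotonicity applies. If $|t|>3M$ then $\phi_\beta\ge3M/|\xi|-1$. The left side is then at least $3Ma-1\ge2Ma+1$, and \eqref{eq:J} applies.

Let $\Delta=\sup_\beta|P_n\phi_\beta-P\phi_\beta|$. By \eqref{eq:minor} and the definition of $\wb$,
\[
L(\widetilde g)\le P\phi_{\wb}\le P_n\phi_{\wb}+\Delta\le\widehat L_n(g^*)+\Delta.
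\]
We take $W=\Delta+|\widehat L_n(g^*)-L^*|$. The loss of $g^*$ is at most $1+M/|\xi|$, so the second term has expectation at most $C/\sqrt n$. The subgraph $\{s<\phi_\beta(x,y)\}$ is the intersection of a fixed set with the union of two half-spaces in the variables $(x/y,s)$. These subgraphs have VC-dimension at most $Cd$. The class is continuous in $\beta$ and has envelope $1+3M/|\xi|$. So \eqref{eq:vdv} gives $\E\Delta\le C\sqrt{d/n}$.
\end{proof}

If $|f|$ were known within a factor $2$, the rate would therefore be $\sqrt{d/n}$. The second term of \eqref{eq:rate} is entirely the cost of locating the small values of the signal.

\subsection{Forbidden intersections}\label{sec:fr}

We now show that every rule pays this cost. In the laws below, a good model must be far from zero on half of a discrete cube, yet close to zero on all of an unknown hyperplane section. One model can meet these requirements for only an exponentially small fraction of the hyperplanes. This follows from a theorem of Frankl and R\"odl \cite{frankl} (see also \cite[inequality (1.1)]{dodos}), which we use in the following form.

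\begin{quote}
There is an absolute constant $c_0>0$ with the following property. If $q$ is a multiple of $8$ and $\mathcal A,\mathcal B\subset\{0,1\}^q$ satisfy $u^Tz\ne q/8$ for all $z\in\mathcal A$ and $u\in\mathcal B$, then $|\mathcal A|\,|\mathcal B|\le4^qe^{-c_0q}$.
\end{quote}

Fix $\omega\in(0,1/10]$ with $(1+\omega)^2/(1-\omega)^2\le K$. Fix a variable $\xi\in[1-\omega,1+\omega]$ of mean one such that $\log\xi$ has a density $p$ of class $C^2$ on $\R$. Let $J(t)=\E|1-t/\xi|$ and $J^*=\min J$. We have $J^*\le J(1)\le1/9$, and $J(t)$ is at least $1-|t|/0.9$ and at least $|t|/1.1-1$. Hence
\begin{equation}\label{eq:Jlow}
J(t)-J^*\ge\frac12\quad\text{if }|t|\le\frac14,\qquad
J(t)-J^*\ge\frac{|t|}2\quad\text{if }|t|\ge3.
\end{equation}

Let $q$ be a multiple of $8$ with $q\ge q_0$, where $q_0$ is a large constant. Put $\lambda=2^{-q-1}$. Let $\mathcal U$ be the set of $u\in\{0,1\}^q$ with exactly $q/2$ ones, so that $|\mathcal U|\ge2^q/(q+1)$. For $u\in\mathcal U$ and $z\in\{0,1\}^q$, define
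\begin{gather*}
f_u(z)=1+(1-\lambda)\frac8q\Big(u^Tz-\frac q4\Big),\\
\mathcal T_u=\Big\{z:\Big|u^Tz-\frac q4\Big|\le\frac q{16}\Big\},\qquad
\mathcal N_u=\Big\{z:u^Tz=\frac q8\Big\}.
\end{gather*}
Then $1/2\le f_u\le3/2$ on $\mathcal T_u$, and $f_u=\lambda$ on $\mathcal N_u$. By Hoeffding's inequality, the complement of $\mathcal T_u$ occupies a fraction at most $2e^{-q/64}\le1/4$ of the cube. Let $\nu_u$ be the law of $(Z,f_u(Z)\xi)$, where $Z$ is uniform on $\mathcal T_u\cup\mathcal N_u$ and independent of $\xi$.

\begin{lemma}\label{lem:list}
For every $g:\{0,1\}^q\to\R$, the fraction of $u\in\mathcal U$ such that $g$ has excess MAPE less than $1/8$ under $\nu_u$ is at most $e^{-c_0q/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of such $u$, which we may assume nonempty. Let $\mathcal A=\{z:|g(z)|\ge1/8\}$, and take $u\in\mathcal B$.

By \eqref{eq:Jlow}, the conditional excess risk is at least $1/2$ on $\mathcal T_u\setminus\mathcal A$. If $|\mathcal A|<2^{q-1}$, this set would have probability at least $1/4$, a contradiction. So $|\mathcal A|\ge2^{q-1}$.

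A point of $\mathcal A\cap\mathcal N_u$ would have $|g/f_u|\ge2^{q-2}$. Its conditional excess risk would be at least $2^{q-3}$ and its probability at least $2^{-q}$, again a contradiction. So $\mathcal A\cap\mathcal N_u=\emptyset$ for all $u\in\mathcal B$.

The Frankl--R\"odl theorem gives $|\mathcal B|/|\mathcal U|\le2(q+1)e^{-c_0q}\le e^{-c_0q/2}$.
\end{proof}

A successful rule must therefore acquire information of order $q$ about $u$. Each observation provides only order $1/q$.

\begin{lemma}\label{lem:kl}
There is a law $\bar\nu$ such that $\KL(\nu_u\|\bar\nu)\le C/q$ for all $u\in\mathcal U$.
\end{lemma}

\begin{proof}
Write $p_s=p(\cdot-s)$. Under $\bar\nu$, let $Z$ be uniform on the cube, and let $\log Y$ be independent of $Z$ with density
\[
\bar p=\Big(1-\frac2q\Big)p+\frac1q\,p_{\log\lambda}+\frac1{2q}\,\I_{[-1,1]}.
\]
We use the chain rule for $\KL$. The marginal of $Z$ contributes at most $-\log(1-2e^{-q/64})\le C/q$. Each $z\in\mathcal N_u$ has conditional divergence at most $\log q$, and $\nu_u\{Z\in\mathcal N_u\}\le4e^{-q/64}$. These points also contribute at most $C/q$.

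For $z\in\mathcal T_u$, put $s=\log f_u(z)$. Then $|s|\le2|f_u(z)-1|$, and both $p$ and $p_s$ are supported in $[-1,1]$. A nonnegative $C^2$ function satisfies $(p')^2\le2\|p''\|_\infty\,p$. Taylor's formula therefore gives
\[
(p_s-p)^2\le C(s^2p+s^4)\,\I_{[-1,1]}.
\]
Since $\bar p$ dominates each of its three terms, $\int(p_s-p)^2/\bar p\le C(s^2+qs^4)$ and $\int(p-\bar p)^2/\bar p\le C/q$. Hence
\[
\KL(p_s\|\bar p)\le\int\frac{(p_s-\bar p)^2}{\bar p}\le C\Big(s^2+qs^4+\frac1q\Big).
\]
For $Z$ uniform on the cube, $u^TZ$ is binomial with parameters $q/2$ and $1/2$. So $\E(f_u(Z)-1)^2\le C/q$ and $\E(f_u(Z)-1)^4\le C/q^2$. The law of $Z$ under $\nu_u$ is at most twice the uniform law, and the result follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose $q+2\le\min(d,\log_2\kappa)$. For every learning rule there is a law as in Theorem \ref{th:main}(ii), of the form $Y=(\theta^TX)\xi$ with the above independent noise, such that
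\[
\PP\big\{L(g_n)-L^*\ge c\min(1,dq/n)\big\}\ge1/2.
\]
\end{lemma}

\begin{proof}
Form $b=\lfloor(d-1)/(q+1)\rfloor$ disjoint groups of $q+1$ coordinates, leaving the last coordinate free. Note that $bq\ge d/4$. Fix $\pi\in(0,1]$. To $\mathbf u=(u_1,\dots,u_b)\in\mathcal U^b$ we associate the following law $P_{\mathbf u}$. With probability $1-\pi$, $X$ is the last basis vector and $Y=\xi$. Otherwise we choose a group $j$ uniformly, draw $(Z,Y)$ from $\nu_{u_j}$, and let $X$ equal $(1,Z)$ on group $j$ and zero elsewhere.

Each $f_{u_j}$ is affine, so $Y=(\theta^TX)\xi$ for some $\theta$. Moreover $0.9\lambda\le Y\le1.65$. The ratio of the extreme values, for $Y$ and for $f(X)$, is thus at most $2/\lambda=2^{q+2}\le\kappa$. Hence $P_{\mathbf u}\in\mathcal P(d,\kappa)$.

Draw $\mathbf u$ uniformly. Let $\bar P$ be the law obtained by replacing every $\nu_{u_j}$ with $\bar\nu$. Since the $u_j$ are independent, Lemma \ref{lem:kl} bounds the mutual informations as follows:
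\[
\sum_{j=1}^bI(u_j;g_n)\le I(\mathbf u;D_n)\le n\max_{\mathbf u}\KL(P_{\mathbf u}\|\bar P)\le\frac{Cn\pi}q.
\]
Let $E_j$ be the event that the restriction of $g_n$ to group $j$ has excess MAPE less than $1/8$ under $\nu_{u_j}$. If $u_j$ and $g_n$ were independent, $E_j$ would have probability at most $e^{-c_0q/2}$, by Lemma \ref{lem:list}. The data processing inequality, applied to the indicator of $E_j$, gives
\[
\PP(E_j)\,\frac{c_0q}2\le I(u_j;g_n)+\log2.
\]
Choose $\pi=\min(1,c_1bq^2/n)$. For $c_1$ small and $q_0$ large we obtain $b^{-1}\sum_j\PP(E_j)\le1/4$. With probability at least $1/2$, at most half of the $E_j$ occur. Conditional excess risks are nonnegative, so in that case $L(g_n)-L^*\ge\pi/16$. This holds on average over $\mathbf u$, hence for some $\mathbf u$.
\end{proof}

\subsection{Minimax rate}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
The null model has excess risk at most one, so we may assume $\epsilon_n=\epsilon_n(d,\kappa)<1$. Since $\log(n/d)\le\sqrt{n/d}$, the choice of $k$ gives $dk/n\le C\epsilon_n$. If $m=0$ this forces $\epsilon_n\ge c$, and the null model again suffices. Otherwise $d/m\le C\epsilon_n$.

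Consider the three terms of Lemma \ref{lem:erm}, multiplied by $\I_{\Omega_0}$. The first two have expectation at most $C\epsilon_n$, by Lemmas \ref{lem:erm} and \ref{lem:eff}. If $\log\kappa>d$, the third vanishes with probability at least $0.98$, by Lemma \ref{lem:safe}. If $\log\kappa\le d$, then $h/|f|\le1/\rho_0\le(\gamma\kappa)^2$ on $\Omega_0$. By Lemma \ref{lem:safe} and \eqref{eq:k}, the third term then has expectation at most $C(\gamma\kappa)^2e^{-k}\le Cd/n$. We apply Markov's inequality at level $0.05$. The total failure probability is at most $0.02+0.02+0.05<1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
It suffices to treat the two terms of \eqref{eq:rate} separately.

The first follows from Assouad's argument. Let $X$ be uniform on the canonical basis $e_1,\dots,e_d$. For $s\in\{-1,1\}^d$, let $Y\in\{1-\omega,1+\omega\}$ with
\[
\PP(Y=1-\omega\mid X=e_j)=\frac{1-\omega}2+s_j\eta,\qquad\eta=c_2\min(1,\sqrt{d/n}).
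\]
Every function on the basis extends to a linear one, so these laws belong to $\mathcal P(d,2)$. The conditional risk at $e_j$ is convex, with slope $2s_j\eta/(1-\omega^2)$ on $[1-\omega,1+\omega]$. Estimate $s_j$ by $+1$ if $g_n(e_j)<1$ and by $-1$ otherwise. A wrong estimate implies a conditional excess risk of at least $2\eta\omega$.

Changing $s_j$ changes the law of $D_n$ by at most $Cn\eta^2/d$ in Kullback--Leibler divergence. For $c_2$ small, the change in total variation is at most $1/10$. Under a uniform prior on $s$, the expected fraction of wrong estimates is therefore at least $0.45$. This fraction is then at least $1/4$ with probability at least $(0.45-0.25)/0.75>1/4$. On that event the excess risk is at least $\eta\omega/2$.

For the second term, let $q$ be the largest multiple of $8$ with $q+2\le\min(d,\log_2\kappa)$. If $q\ge q_0$, then $q\ge c\min(d,\log\kappa)$ and Lemma \ref{lem:lower} applies. Otherwise $\min(d,\log\kappa)$ is bounded by a constant, and the first bound already gives $c\,\epsilon_n(d,\kappa)$.
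\end{proof}

\subsection{Role of the hypotheses}

The logarithmic dependence on $\kappa$ needs both a nonlinear output and a linear conditional mean. The first point has analogues for the square loss \cite{mourtada}.

\begin{prop}
Let $d\ge2$ and $\kappa\ge4n$. For every rule that outputs linear models, there is a law in $\mathcal P(d,\kappa)$ such that $\PP\{L(g_n)-L^*\ge1/4\}\ge1/4$.
\end{prop}

\begin{proof}
We use two coordinates. Let $x_0=(1,0)$ and $x_\pm=(1,\pm1)$. Under $P_\pm$, the pair $(X,Y)$ equals $(x_\pm,1/(4n))$ with probability $1/(2n)$ and $(x_0,1)$ otherwise. The target is a linear function of $X$, so $L^*=0$. With probability at least $1/2$, the sample contains only $(x_0,1)$ and is the same under both laws.

If $g_n(x_0)\le1/2$, the risk is at least $1/4$ under both laws. Otherwise, linearity gives $g_n(x_s)>1/2$ for some sign $s$, and the risk under $P_s$ is at least $(2n-1)/(2n)$. So, given that sample, the rule fails with probability at least $1/2$ under one of the two laws.
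\end{proof}

The second point uses almost orthogonal vectors, as in the lower bounds for misspecified linear models of \cite{du}.

\begin{prop}
Let $N=\lfloor\min(\kappa/24,e^{(d-1)/16})\rfloor$ and $n\le N/8$. For every learning rule there is a law such that $\PP\{L(g_n)-L^*\ge1/8\}\ge1/4$, although \emph{(H2)} holds, $Y>0$, $1/3\le Y/g^*(X)\le3$ and $\sup Y/\inf Y\le\kappa$.
\end{prop}

\begin{proof}
There are unit vectors $v_1,\dots,v_N$ in $\R^{d-1}$ with $|v_i^Tv_j|\le1/2$ for $i\neq j$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $X$ be uniform on the points $x_j=(1,v_j)$. Independently, let $\zeta$ equal $1/2$ with probability $1/4$ and $3/2$ otherwise. Then $\E\zeta^{-1}=1$, and $\E|1-t/\zeta|$ attains its minimum $1/2$ at every $t\in[1/2,3/2]$.

Under $P_0$, let $Y=\zeta$, so that $g^*(1,v)=1$ is optimal. Under $P_j$, multiply $Y$ by $\lambda=1/(8N)$ when $X=x_j$. Then $g^*(1,v)=1-(1-\lambda)v_j^Tv$ is optimal. All these laws have the stated properties.

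Under $P_0$, a prediction of magnitude at most $1/4$ has conditional excess risk at least $1/4$. Suppose that the excess risk is below $1/8$ with $P_0$-probability at least $3/4$. On that event $|g_n(x_j)|>1/4$ for at least half of the indices. So some $j$ satisfies $|g_n(x_j)|>1/4$ with $P_0$-probability at least $3/8$. The laws of $D_n$ under $P_0$ and $P_j$ differ by at most $n/N\le1/8$ in total variation. Hence, with $P_j$-probability at least $1/4$, the excess risk is at least $(2N-3/2)/N\ge1/2$.
\end{proof}

\subsection{Consistency}

The confidence level in Theorem \ref{th:main} can be raised by taking a pointwise median. This gives almost sure convergence with no lower bound on the target. We do not claim that the dependence on $\delta$ below is optimal.

\begin{corollary}
Let $0<\delta<1/2$, let $R$ be the smallest odd integer above $23\log(1/\delta)$, and suppose $n\ge R$. Let $\bar g_n$ be the pointwise median of $R$ copies of the model of Section \ref{sec:practical}, trained on disjoint samples of size $\lfloor n/R\rfloor$. For every law in $\mathcal P(d,\kappa)$, with probability at least $1-\delta$,
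\[
L(\bar g_n)-L^*\le C\left(\sqrt{\frac{d\log(1/\delta)}n}+\frac{d\,\min(d,\log\kappa)\log(1/\delta)}n\right).
\]
In particular, with $\kappa=\infty$ and $\delta=n^{-2}$, we have $L(\bar g_n)\to L^*$ almost surely for every law satisfying \emph{(H1)} and \emph{(H2)}.
\end{corollary}

\begin{proof}
Call a copy good if its excess risk is at most $\epsilon=C\epsilon_{\lfloor n/R\rfloor}(d,\kappa)$. By Theorem \ref{th:main}(i) and Hoeffding's inequality, at least $3R/4$ copies are good, except with probability $e^{-2(0.15)^2R}\le\delta$.

At each $x$, the conditional excess risk is a nonnegative convex function of the prediction. So at least $R/2$ copies do no better than the median at $x$, and at least $R/4$ of these are good. The conditional excess risk of the median is therefore at most $4/R$ times the sum of those of all the good copies. Integrating gives $L(\bar g_n)-L^*\le4\epsilon$. The last statement follows from the Borel--Cantelli lemma.
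\end{proof}

\end{document}
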